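# A Note on the Consistency of Clique Percolation in Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the clique percolation method (CPM) finds the communities of a stochastic block model. Let the edge probability be $p=n^{-o(1)}$ within communities and $q=p^{\rho}$ between them. If $\rho>2$, the cliques of the CPM communities identify the planted sets exactly, and the clique orders that work form an explicit interval. If $\rho<2$, no order even separates the planted sets. When $n^{\gamma}$ vertices belong to several communities, the threshold becomes $2+\gamma^2/(1-2\gamma)$, so overlaps beyond $\sqrt n$ are never tolerated. We also find the threshold for polynomially sparse networks, and the number of corrupted vertices that the method can withstand.

## 1 Introduction

Clique percolation [14] is among the most widely used ways to find overlapping communities in a network. It links two $k$-cliques when they share $k-1$ vertices and reports the connected components. The output depends heavily on the order $k$, and the lack of a principled choice of $k$ is a recognized weakness [9]. The accuracy of the method has been assessed by simulation [13]. To our knowledge, the basic statistical question has remained open: if a network has planted communities, is there an order at which the CPM finds them?

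In this paper, we answer this question for the symmetric stochastic block model, with and without overlaps. Two effects compete. At a high order, each planted community breaks into small pieces. At a low order, a single path of cliques can join two planted communities. For disjoint communities in a dense network, some order avoids both effects when $q<p^2$, and none does when $q>p^2$.

The closest earlier work concerns networks without communities. Derényi, Palla and Vicsek [8] predicted that $k$-cliques percolate in $G(n,p)$ when $(k-1)np^{k-1}>1$, and Bollobás and Riordan [4] proved this for fixed $k$. Recovery requires more, because we must exclude every clique path between two communities, and $k$ may grow like $\log n$. Block-model guarantees are known for spectral and likelihood methods [1] and for the Louvain heuristic [7]. Our main tool extends first-moment bounds for overlapping cliques, familiar from the study of local search [6, 10, 11], to chains of cliques extracted from an arbitrary path.

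## 2 Background

### 2.1 Clique communities and their cores

Let $G$ be a graph on $V$ and let $k\ge2$. Two $k$-cliques are adjacent if they share $k-1$ vertices. A **clique path** is a sequence of $k$-cliques in which consecutive members are adjacent. A **$k$-community** $\mathcal C$ is a maximal family of $k$-cliques connected by clique paths. Its size $|\mathcal C|$ is its number of cliques, and it **covers** the vertices of these cliques.

A vertex may be covered because of one atypical clique. We therefore define the **core** of $\mathcal C$ to be the set of vertices that lie in at least $k|\mathcal C|/(2|V|)$ of its cliques, which is half the average over $V$.

### 2.2 The block model

Fix $r\ge2$ and $\rho>1$. Let $V=S_1\cup\dots\cup S_r$ with $|S_i|=n$. Let $O$ be the set of vertices lying in more than one $S_i$, put $A_i=S_i\setminus O$, and assume $|A_i|\ge n/2$. The model is **disjoint** if $O=\emptyset$, in which case we set $\gamma=0$. Otherwise we assume $|O|=n^{\gamma+o(1)}$ for a fixed $\gamma\in(0,1]$.

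Edges are independent. A pair contained in some $S_i$ is joined with probability $p=n^{-\alpha}$. Any other pair is joined with probability $q=p^\rho=n^{-\beta}$.

The model is **dense** if $\alpha\to0$ and $p\le p_0$ for a constant $p_0<1$. This includes constant $p$. It is **sparse** if $\alpha\in(0,1)$ is fixed. In both cases $1/\alpha=O(\log n)$. We write "whp" for "with probability tending to one as $n\to\infty$".

**Definition 1.** An order $k=k(n)$ **recovers** the planted sets if whp the $r$ largest $k$-communities can be labelled so that the $i$-th contains every $k$-clique of $G[S_i]$ and has core $S_i$.

A community **$\sigma$-captures** $S_i$ if it contains at least a fraction $\sigma$ of the $k$-cliques of $G[A_i]$ and covers at least $\sigma n$ vertices. A set of orders **fails** if, for every fixed $\sigma>0$, whp there is no order in the set at which $r$ distinct communities $\sigma$-capture $S_1,\dots,S_r$.

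Thus recovery is exact, while failure rules out even a weak separation. The two requirements for capture correspond to the two order parameters of [8].

## 3 Consistency of clique percolation

### 3.1 Exponents and bridges

We give each vertex one of three types: $A=A_1$, $B=A_2\cup\dots\cup A_r$, or $O$. An edge between types $A$ and $B$ is a **cross edge** and has cost $\beta$. Every other edge has cost $\alpha$. A vertex has capacity $\gamma$ if its type is $O$, and capacity $1$ otherwise. The **exponent** of a typed graph $H$ is
$$f(H)=\text{total capacity of its vertices}-\text{total cost of its edges}.$$
The expected number of type-preserving copies of $H$ in $G$ is at most $n^{f(H)+o(|V(H)|)}$.

The **bridge** $P_{k,t}$ has $k$ vertices of type $A$, then $t$ of type $O$, then $k$ of type $B$, placed along a line. Two vertices are joined when their distance is less than $k$. Sliding a window along the line gives a clique path from $A$ to $B$.

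When $\alpha k\approx1$ and $k$ is large, $f(P_{k,0})\approx k(1-\rho/2)$. This suggests the threshold $q=p^2$. The main work is to show that no other path does better, even though a path may be very long and may reuse vertices.

### 3.2 Recovery theory

**Theorem 2.** *Let the model be dense and disjoint.*

*(a) Let $\rho>2$ and*
$$x_\rho=\frac1{\rho-\sqrt{\rho(\rho-1)/2}}<1 .$$
*If $\alpha k\to x\in(x_\rho,1)$, then $k$ recovers the planted sets. For every $\varepsilon>0$, the orders with $\alpha k\le x_\rho-\varepsilon$ or $\alpha k\ge1+\varepsilon$ fail.*

*(b) If $\rho<2$, all orders fail.*

**Theorem 3.** *Let the model be dense with $\gamma>0$. Put*
$$\rho_\gamma=2+\frac{\gamma^2}{1-2\gamma}\quad\text{for }\gamma<\tfrac12,\qquad \rho_\gamma=\infty\quad\text{for }\gamma\ge\tfrac12 .$$
*If $\rho>\rho_\gamma$, there is $x_0<1$ such that $k$ recovers the planted sets whenever $\alpha k\to x\in(x_0,1)$. If $\rho<\rho_\gamma$, all orders fail.*

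**Theorem 4.** *Let the model be sparse and disjoint, with $1/\alpha$ not an integer. Put $k=\lceil1/\alpha\rceil$ and $\beta_*=(4-2\alpha(k-2))/k$. If $\beta>\beta_*$, then $k$ recovers the planted sets. If $\beta<\beta_*$, all orders fail.*

The three theorems are proved together in the appendix. In Theorem 4 we have $2<\beta_*/\alpha<2+4/k$, so the threshold is again $q=p^2$, up to a correction caused by rounding the order. Theorem 3 shows that the CPM cannot handle an overlap of linear size, although it was designed for overlapping communities.

### 3.3 Covered sets and corrupted vertices

The CPM usually reports the covered set of a community. This needs a much stronger signal than the core does.

**Proposition 5.** *(a) In a dense model with $\gamma<1$ and $\alpha k\to x\in(0,1)$, whp the community containing the $k$-cliques of $G[S_i]$ covers all of $V$.*

*(b) In the setting of Theorem 4, put $\beta'=\frac k{k-1}-\frac{\alpha(k-2)}2$. If $\beta>\beta'$, whp each $S_i$ is the covered set of a $k$-community. If $\beta<\beta'$, whp $S_1$ is not the covered set of a community of any order.*

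**Proof.** (a) Here $q/p=n^{-o(1)}$. By property (R) in the proof of Lemma 7, any $v\notin S_i$ extends greedily to a $k$-clique whose other vertices lie in $A_i$. Those $k-1$ vertices also extend to a $k$-clique inside $S_i$.

(b) Let $H$ be a clique with $k-1$ vertices of type $A$ and one of type $B$, so $f(H)=(k-1)(\beta'-\beta)$. If $f(H)<0$, whp no clique path can leave any $S_i$, and Lemma 7 gives the claim.

If $f(H)>0$, every nonempty subgraph of $H$ has positive exponent, by concavity in the number of type-$A$ vertices. So $H$ appears whp, by Lemma 9. At every order up to $k$, a subclique of $H$ attaches an outside vertex to the community containing the cliques of $G[S_1]$. Lemma 11 excludes the higher orders. $\Box$

Chen, Chen, Guo and Banerjee [5] observed that deleting one vertex moves the merging orders of clique communities by at most one. Combining this principle with Theorem 2 gives a sharp breakdown point.

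**Theorem 6.** *In Theorem 2(a), let $\alpha k\to x\in(x_\rho,1)$ and $\alpha j\to\zeta$. Consider all graphs $G'$ that differ from $G$ only in pairs meeting some set $Z$ of at most $j$ vertices.*

*If $\zeta<x-x_\rho$, then whp, for every such $G'$, the cores of its $r$ largest $k$-communities agree with $S_1,\dots,S_r$ outside $Z$. If $\zeta>x-x_\rho$, then whp some such $G'$ puts all $k$-cliques of two of the sets $S_i\setminus Z$ in one community.*

**Proof.** Let $\zeta<x-x_\rho$. Deleting $Z$ from a clique path of $G'$ leaves cliques of $G$ with at least $k-j$ vertices, and consecutive ones share at least $k-j-1$. All their $(k-j)$-subcliques therefore lie in one community of $G$. The order $k-j$ recovers the planted sets. By Lemma 7(a), the $k$-cliques of the sets $S_i\setminus Z$ thus lie in $r$ distinct communities of $G'$, one for each $i$.

In the notation of Lemma 7, $N_{k-h}\le(kn^{-\eta})^hN_k$. So a vertex outside $Z$ lies in at most $\sum_{h=1}^j j^h\,O(N_{k-h})=o(N_k)$ $k$-cliques of $G'$ that meet $Z$. Each such clique has $\Omega(k)$ vertices outside $Z$, so there are $o(nN_k/k)$ of them in total. The count at the start of Part I in the appendix now applies to all vertices outside $Z$.

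Let $\zeta>x-x_\rho$. By decreasing $j$, we may assume that $\zeta<x$ and that $r$ divides $j$. Form $Z$ from $j/r$ fixed vertices of each $S_i$, and join these to every vertex. The graph $G-Z$ is again a block model, in which the order $k-j$ fails. By Lemma 7(a), two of its planted sets have all their $(k-j)$-cliques in one community. Adding $Z$ to each clique turns its clique paths into clique paths of order $k$. Finally, a $k$-clique $K$ of either set is connected to these paths inside the clique $K\cup Z$. $\Box$

## 4 Examples

For $p=1/2$ and $q=1/8$, we have $\rho=3$ and $x_\rho=1/(3-\sqrt3)\approx0.789$. The useful orders lie between about $0.789\log_2n$ and $\log_2n$. Overlaps of size $n^\gamma$ are tolerated for $\gamma<\sqrt2-1$. For $p=1/2$ and $q=0.3$, all orders fail, although spectral methods recover this model easily [1].

For constant $p$, the clique number of $G$ is $(2+o(1))/\alpha$, by comparison with $G(n,p)$ and $G(rn,p)$ [3]. Theorems 2 and 3 therefore support a data-driven rule: take $k$ slightly below half the clique number.

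For $p=n^{-0.4}$, the best order is $k=3$, and recovery has its threshold at $q=n^{-16/15}$. At this density most vertices have no neighbour outside their own community.

## 5 Discussion and Future Work

We have found sharp recovery thresholds for the CPM in symmetric block models. They lie far from the information-theoretic threshold, because one bridge is enough to merge two communities. Several questions remain.

- **Boundary cases.** Our theorems do not cover $\rho=2$, $\rho=\rho_\gamma$, or integer values of $1/\alpha$. Lower-order terms should decide these cases.
- **The range of orders under overlap.** Theorem 3 determines whether a good order exists, but not the smallest one.
- **General block models.** With unequal densities, different communities percolate at different orders. A method that combines several orders may then be needed.

## Appendix A. Proof of Theorems 2, 3 and 4

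Write $\Delta=\beta-\alpha$ and $\theta=1-\alpha(k-1)$, so that $np^{k-1}=n^\theta$. For a clique $C$, let $a(C)$ and $b(C)$ be its numbers of vertices of types $A$ and $B$. We first establish six lemmas.

The first describes the orders below the percolation threshold. Part (a) uses the standard argument through connected links; see [12] for links in random clique complexes.

**Lemma 7.** *Let $\gamma<1$, fix $\eta>0$, and put $N_k=n^{k-1}p^{\binom k2}/(k-1)!$. Whp the following hold uniformly for all $k$ with $\eta\le\alpha(k-1)\le1-\eta$.*

*(a) For each $i$ and each $Z$ with $|Z|\le k$, the $k$-cliques of $G[S_i\setminus Z]$ form one community of that graph. Each vertex of $S_i\setminus Z$ lies in $(1+o(1))N_k$ of them.*

*(b) Each vertex $v$ lies in $o(N_k)$ $k$-cliques $K$ for which there is no $i$ with $v\in S_i$ and $K\setminus\{v\}\subset A_i$.*

**Proof.** There are $e^{O(\log^2n)}$ sets of at most $k$ vertices. Chernoff's inequality and a union bound give the following whp.

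> **(R)** If $|T|\le k-1$ and $X$ is one of the sets $S_i$, $A_i$, $O$, then the number of common neighbours of $T$ in $X$ is within $n^{-\eta/3}\,np^{|T|}$ of its mean.

(a) The count follows from (R) by building cliques one vertex at a time.

Let $T\subset S_i\setminus Z$ with $|T|\le k-2$. Given the edges meeting $T$, its common neighbours in $S_i\setminus Z$ span a binomial random graph. Its mean degree is at least $n^\eta/3$ when $T$ satisfies (R). It is then disconnected with probability at most $\exp(-n^{\eta/2})$. So whp all these graphs are connected.

We show by downward induction on $|T|$ that the $k$-cliques of $G[S_i\setminus Z]$ containing a clique $T$ lie in one community. This is clear for $|T|=k-1$. For smaller $T$, let $v,w$ be adjacent common neighbours of $T$. By (R), $T\cup\{v,w\}$ extends to a $k$-clique, so $T\cup\{v\}$ and $T\cup\{w\}$ give the same community. Connectivity completes the induction, and $T=\emptyset$ gives the claim.

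(b) Among $A_1,\dots,A_r$, let $A_i$ contain the most vertices of $K\setminus\{v\}$, say $m$. Put $j=k-1-m$. Build $K$ from $v$, choosing these $m$ vertices first. At each step, divide the number of choices by $np^{|T|}$, where $T$ is the set already chosen. By (R), for some constant $c>0$, this ratio is

- always at most $1+n^{-\eta/3}$;
- at most $n^{-c}$ for a vertex of $O$;
- at most $(q/p)^m+n^{-\eta/3}$ for a vertex of $A_l$ with $l\ne i$.

If $m\ge(k-1)/(2r)$, the last bound is also at most $n^{-c}$. Otherwise more than half of $K\setminus\{v\}$ lies in $O$. In both cases at least $j/2$ of the ratios are at most $n^{-c}$. The cliques with given $i$ and $j\ge1$ therefore number at most $2N_k(kr)^jn^{-cj/2}$, and these bounds sum to $o(N_k)$.

If $j=0$, then $v\notin S_i$, and the number is at most $(q/p+n^{-\eta/3})^{k-1}N_k=o(N_k)$. $\Box$

A **$u$-chain** of length $m$ is a sequence of $k$-cliques $C_0,\dots,C_m$ in which each $C_h$, $h\ge1$, has exactly $u$ vertices outside $C_0\cup\dots\cup C_{h-1}$. Call these vertices **new**. For a new vertex $v$ of $C_h$, put
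$$g(v)=\begin{cases}\theta-\Delta\, b(C_h),&v\in A,\\ \theta-\Delta\, a(C_h),&v\in B,\\ \theta-(1-\gamma),&v\in O.\end{cases}$$
This is the capacity of $v$ minus the cost of its edges in $C_h$. The **weight** of the chain is
$$W=f(C_0)+\sum_{v\text{ new}}\Big(g(v)+\frac{\beta(u-1)}2\Big).\tag{1}$$

**Lemma 8.** *Fix $M$ and $\eta>0$. Whp, for all $k\ge2$ and $1\le u\le k$, there is no $u$-chain of length at most $M$ with $W\le-\eta k$.*

**Proof.** Let $H$ consist of $C_0$ and, for each $h\ge1$, the edges of $C_h$ that meet its new vertices. The terms $g(v)$ count twice each edge between two new vertices of the same $C_h$. The term $\beta(u-1)/2$ compensates for this, so $f(H)\le W$.

A chain has at most $(M+1)k$ vertices. Its pattern is determined by the type of each vertex and the cliques containing it. So there are $2^{O(k)}=n^{o(k)}$ patterns. Each pattern with $W\le-\eta k$ appears with probability at most $n^{-\eta k+o(k)}$. Sum over patterns and over $k\ge2$. $\Box$

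Taking $m=0$ shows that whp $G$ has no clique on $\lceil3/\alpha\rceil+1$ vertices. From now on we assume $\alpha k\le4$, so $\beta k\le4\rho$ and $k=O(\log n)$.

We use Lemma 8 through the following procedure. Let $\mathcal F$ be a connected family of $k$-cliques, let $C_0\in\mathcal F$, and let $u=\lceil\delta k\rceil$ for a fixed $\delta\in(0,1)$. To **saturate** $\mathcal F$, extend a $u$-chain from $C_0$ by members of $\mathcal F$ for as long as possible. Let $U$ be the union of its cliques.

Along a clique path, the number of vertices outside $U$ changes by at most one per step. Hence *every member of $\mathcal F$ has fewer than $u$ vertices outside $U$*. If every summand in (1) is at most $-\eta/2$, then *the chain has length less than $M=\lceil4/(\eta\delta)\rceil$*. Otherwise its first $M$ steps would have weight at most $k-2k$, contrary to Lemma 8.

For Lemmas 9 and 12, label the planted sets so that $S_1\cap S_2$ is a largest pairwise intersection. It has $n^{\gamma+o(1)}$ vertices unless the model is disjoint, in which case we use no vertices of type $O$.

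**Lemma 9.** *Let $P$ be a typed graph on $O(\log n)$ vertices with $f(P[J])\ge c|J|$ for all $J\subset V(P)$, where $c>0$ is fixed. Let $X$ count the embeddings of $P$ in $G$ that send the types $A,O,B$ into $A_1$, $S_1\cap S_2$, $A_2$. Then $\operatorname{Var}X\le n^{-c/2}(\mathbb EX)^2$ for large $n$.*

**Proof.** Take two independent uniform injections $\phi,\psi$ of this kind. Then $\mathbb EX^2/(\mathbb EX)^2$ is the mean of the reciprocal of the probability that all their common edges are present.

Let $J$ be the set of vertices that $\psi$ maps into the image of $\phi$. The common edges come from $P[J]$, so the reciprocal is at most $n^{\text{cost}(P[J])}$. A given set $J$ occurs with probability at most $n^{-\text{capacity}(J)+o(|J|)}$. Hence
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\sum_Jn^{-f(P[J])+o(|J|)}\le\big(1+n^{-c+o(1)}\big)^{O(\log n)}\le1+n^{-c/2}.\qquad\Box$$

The next lemma excludes all clique paths between two planted sets.

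**Lemma 10.** *Fix $\eta>0$ and let $\theta>0$. For an integer $\ell\ge1$, put*
$$\Psi(t)=k-\alpha\binom k2-\Delta\ell(k-\ell)-(1-\gamma-\Delta\ell)\,t-\sum_{j=\ell}^{k-t-\ell-1}(\Delta j-\theta).$$
*Suppose that*

1. *$\theta+\eta\le\min(\Delta\ell,\,1-\gamma)$;*
2. *$k\ge2\ell$, and whp every clique in $O$ has at most $k-2\ell$ vertices;*
3. *$\Psi(t)\le-\eta k$ for all integers $0\le t\le\min(k,|O|)$.*

*Then whp no clique path joins a $k$-clique in $A$ to a $k$-clique in $B$.*

**Proof.** Take such a path. Let $C_0$ be the clique following the last one with $b<\ell$. Then $b(C_0)=\ell$, and $a(C_0)\ge\ell$ by condition 2. Let $C^*$ be the first clique from $C_0$ onward with $a=\ell$. On the segment from $C_0$ to $C^*$ we have $a,b\ge\ell$.

Saturate this segment with $\delta=\eta/(16\rho)$. By condition 1, every new vertex has $g(v)\le-\eta$. Since $\beta(u-1)\le4\rho\delta$, every summand in (1) is at most $-\eta/2$. So the chain has bounded length.

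Put $t=\min(k,|U\cap O|)$ and $t_0=|C_0\cap O|\le t$. We bound three parts of the weight. First,
$$f(C_0)=k-\alpha\binom k2-\Delta\ell(k-\ell)-(1-\gamma-\Delta\ell)\,t_0 .$$
Second, at least $t-t_0$ new vertices lie in $O$, and each has $g(v)\le-(1-\gamma-\Delta\ell)$. We keep $t-t_0$ of them.

Third, $C^*$ has $k-\ell$ vertices in $B\cup O$, and at most $u-1$ of them lie outside $U$. So $|U\cap B|\ge k-t-\ell-(u-1)$. Number the vertices of $U\cap B$ in order of appearance in the chain. For $i>\ell$, the $i$-th is new in a clique with at most $i+u-1$ vertices in $B$ and at most $t$ in $O$. It therefore has
$$g(v)\le\theta-\Delta j,\qquad j=k-t-i-(u-1).$$
This gives one vertex for each $j=\ell,\dots,k-t-\ell-u$. At most $u-1$ terms of the sum in $\Psi(t)$ are missed, and each is at most $\beta k$.

We have kept at most $k$ new vertices, and the summands of all the others are negative. Hence
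$$W\le\Psi(t)+2\beta k(u-1)\le-\eta k+8\rho\delta k=-\eta k/2 .$$
By Lemma 8, whp no such chain exists. $\Box$

**Lemma 11.** *In a dense model, the orders with $\alpha k\ge1+\varepsilon$ fail, for every fixed $\varepsilon>0$. In a sparse model with $1/\alpha$ not an integer, whp every community of order above $\lceil1/\alpha\rceil$ covers $O(1)$ vertices.*

**Proof.** We use $g(v)\le\theta$ and $f(C_0)\le k-\alpha\binom k2$. In the sparse case, $k$ is bounded and $\theta\le1-\alpha\lceil1/\alpha\rceil<0$. Saturating a community with $u=1$ proves the claim.

In the dense case, fix $\varepsilon'>0$ with $(1+4\rho)\varepsilon'<1/2$ and $1-2\varepsilon'>p_0$.

Suppose first that $1+\varepsilon\le\alpha k\le2-\varepsilon'$. Saturate a community with $\delta=\min(\varepsilon/(8\rho),\varepsilon'/4)$. Every summand in (1) is at most $-\varepsilon/2$, so $|U|=O(k)$. The community has at most $2^{|U|}(rn)^u\le n^{\varepsilon'k/4+o(k)}$ cliques. On the other hand, Lemma 9 applies to a $k$-clique of type $A$ with $c=\varepsilon'/2$. So whp, for all these $k$, the graph $G[A_1]$ has at least $n^{\varepsilon'k/2-o(k)}$ $k$-cliques. No community contains a fixed fraction of them.

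Suppose next that $\alpha k\ge2-\varepsilon'$, and saturate with $\delta=2\varepsilon'$. Now $f(C_0)\le\varepsilon'k/2+2$, and every summand is at most $-1/2$. A chain of length one would have weight at most $-\varepsilon'k/3$, so $U=C_0$. Every covered vertex outside $C_0$ then has at least $(1-2\varepsilon')k$ neighbours in $C_0$.

For a fixed $k$-set, the outside vertices have this property independently, each with probability $o(1)$. The probability that $\sigma n/2$ of them have it is at most $e^{-n}$. A union bound over all $k$-sets shows that whp no community covers $\sigma n$ vertices. $\Box$

Near $\alpha k=1$, the existence of a bridge is not enough, because its ends might miss the large communities. We handle this by planting a bridge, in the spirit of the planting method of [2].

**Lemma 12.** *Let $t\le k$, and suppose $f(P_{k,t}[J])\ge c|J|$ for all $J$, where $c>0$ is fixed. Then the orders $2,\dots,k$ fail.*

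**Proof.** For $k'\le k$, the bridge $P_{k',t}$ is a subgraph of $P_{k,t}$ and satisfies the same hypothesis. So it suffices to show that, at the single order $k$, distinct communities $\sigma$-capture $S_1$ and $S_2$ with probability $O(n^{-c/6})$. Call this event $E$.

Let $X$ count the embeddings of $P_{k,t}$ as in Lemma 9, and let $Y=\mathbb E[X\mid G[A_1],G[A_2]]$. If $Y>0$, choose uniformly and independently an ordered $k$-clique of $G[A_1]$, an ordered $k$-clique of $G[A_2]$, and a sequence of $t$ distinct vertices of $S_1\cap S_2$. Obtain $G^+$ by adding the missing edges of the bridge on these vertices. If $Y=0$, put $G^+=G$.

On $\{Y>0\}$, the law of $G^+$ has density $X/Y$ with respect to the law of $G$. We have $\operatorname{Var}Y\le\operatorname{Var}X$. By Lemma 9 and Chebyshev's inequality, both $X$ and $Y$ lie within a factor $1\pm n^{-c/6}$ of $\mathbb EX$, except with probability $2n^{-c/6}$. So the two laws are at total variation distance $O(n^{-c/6})$.

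Consider all pairs formed by a $k$-clique of $G[A_1]$ and a $k$-clique of $G[A_2]$. Let $h(G)$ be the fraction of pairs whose members lie in the same community, or $0$ if there are no pairs. Planting leaves $G[A_1]$ and $G[A_2]$ unchanged and destroys no path, so $h(G^+)\ge h(G)$.

On $E\cap\{Y>0\}$, the chosen cliques lie in the two capturing communities with probability at least $\sigma^2$. In that case $h$ increases by at least $\sigma^2$. Hence
$$\sigma^4\,\mathbb P(E,\,Y>0)\le\mathbb Eh(G^+)-\mathbb Eh(G)=O(n^{-c/6}).$$
Since $\mathbb P(Y=0)\le n^{-c/2}$, the claim follows. $\Box$

**Proof of Theorems 2, 3 and 4.**

**Part I: Recovery.** Lemma 7 applies in each recovery claim. Let $\mathcal C_i$ be the community containing the $k$-cliques of $G[S_i]$.

Suppose that the $\mathcal C_i$ are distinct. By Lemma 7, each vertex of $S_i$ lies in $(1+o(1))N_k$ cliques of $\mathcal C_i$, and every other vertex lies in $o(N_k)$. Thus $|\mathcal C_i|=(1+o(1))nN_k/k$, while all other communities together have $o(nN_k/k)$ cliques. The threshold defining the core lies between $(1-o(1))N_k/(2r)$ and $(1+o(1))N_k/2$. So the core of $\mathcal C_i$ is $S_i$.

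Lemma 7 also shows that $\mathcal C_i$ contains a clique inside $A_i$. To prove distinctness, it therefore suffices to verify the conditions of Lemma 10, which we apply with each $A_i$ in the role of $A$.

*Theorem 2.* Put $y=(1-x)/((\rho-1)x)$, the limit of $\theta/(\Delta k)$. Since $x>x_\rho>2/(\rho+1)$, we have $y<1/2$. Take $\ell=\lceil(y+\varepsilon)k\rceil$ with $\varepsilon>0$ small. Conditions 1 and 2 hold for small $\eta$. Letting $n\to\infty$ and then $\varepsilon\to0$,
$$\frac{\Psi(0)}k\to1-\frac x2-(\rho-1)x\Big[y(1-y)+\frac{(1-2y)^2}2\Big]=-\frac x{\rho-1}\Big[\Big(\rho-\frac1x\Big)^2-\frac{\rho(\rho-1)}2\Big].$$
This is negative for $x>x_\rho$, which gives condition 3.

*Theorem 3.* Take the same $\ell$, with $x$ close to $1$ and $\varepsilon$ small, so that $\ell/k$ is small. Condition 1 holds. The exponent per vertex of a clique on $k-2\ell+1$ vertices of $O$ is close to $\gamma-1/2<0$, which gives condition 2. Uniformly in $s=1-t/k\in[0,1]$, the ratio $\Psi(t)/k$ is as close as we wish to
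$$\gamma-\frac12+(1-\gamma)s-\frac{(\rho-1)s^2}2\le\gamma-\frac12+\frac{(1-\gamma)^2}{2(\rho-1)} .$$
The right side is negative exactly when $\rho>\rho_\gamma$.

*Theorem 4.* Here $0<\theta<\alpha$ and $\beta_*=2\alpha+4\theta/k$. Take $\ell=1$. If $\beta>\beta_*$, then $\Delta>\alpha>\theta$, and $\Psi(0)=\binom k2(\beta_*-\beta)<0$.

**Part II: Failure.** Lemma 11 handles the high orders. For the others we verify the hypothesis of Lemma 12. In $P_{k,0}$, a set with prescribed numbers of vertices of each type has the largest cost when its vertices are the innermost ones.

*Theorem 2.* Let $J$ have $ak$ vertices of type $A$ and $bk$ of type $B$, and put $w=a+b\le2$. The $i$-th and $j$-th vertices from the centre, on opposite sides, are joined when $i+j\le k$. Comparing with an area, $J$ spans at most $k^2\big(ab-(w-1)_+^2/2\big)$ cross edges. Since $ab\le w^2/4$,
$$\frac{\text{cost}(P_{k,0}[J])}{|J|}\le\alpha k\Big[\frac{(\rho+1)w}4-\frac{\rho(w-1)_+^2}{2w}\Big].$$
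The bracket increases on $(0,1]$ and equals $\rho-(\rho-1)w/4-\rho/(2w)$ on $[1,2]$.

For $\rho>2$, its maximum is $1/x_\rho$, attained at $w=\sqrt{2\rho/(\rho-1)}$. So the orders with $\alpha k\le x_\rho-\varepsilon$ fail. For $\rho<2$, its maximum is $(\rho+2)/4<1$, attained at $w=2$. So the orders with $\alpha k\le1+\varepsilon$ fail for small $\varepsilon$, and Lemma 11 covers the rest.

*Theorem 3.* We may assume $\gamma<1/2$. Otherwise we use a smaller value $\gamma'<1/2$ with $\rho_{\gamma'}>\rho$, which only lowers the capacities. Put
$$\tau=\frac\gamma{1-\gamma},\qquad s=1-\tau,\qquad k=\Big\lceil\frac{1+\varepsilon}\alpha\Big\rceil,\qquad t=\lceil\tau k\rceil .$$
We divide the cost of each edge of $P_{k,t}$ between its endpoints, so that the load of every vertex is below its capacity by a constant $c$. This gives $f(P_{k,t}[J])\ge c|J|$ for all $J$.

Measure loads in units of $\alpha k$. Rounding changes each load by $O(1/k)$, which we suppress. A vertex of type $A$ or $B$ at distance $zk$ from the central block has $zk$ inner and $(1-z)k$ outer neighbours of its own type. It also has $\min(\tau,1-z)k$ neighbours in $O$ and $(s-z)_+k$ cross neighbours. We combine two schemes, both of which split the edges inside $O$ evenly.

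In the first scheme, give each cross edge the cost $\rho_\gamma\alpha$ and split it evenly. Charge each edge inside $A$ or inside $B$ to its outer endpoint. For an edge from $O$ to the vertex at $z$, charge the fraction $\gamma(s-z)_+/(2s)$ to the endpoint in $O$. Since $\gamma\tau/s=\rho_\gamma-2$, the load at $z\le s$ is
$$z+\frac{\rho_\gamma(s-z)}2+\tau-\frac{(\rho_\gamma-2)(s-z)}2=1 .$$
The load at $z>s$ is also $1$. The load of a vertex in $O$ is $\tau/2+\gamma s/2=\gamma$.

In the second scheme, ignore the cross edges. For every other edge not inside $O$, charge a small fraction $\xi\le1/2$ to the inner endpoint and the rest to the outer endpoint. The load at $z$ is
$$(1-\xi)\min(z+\tau,1)+\xi(1-z)\le1-\xi s .$$
The load in $O$ is at most $\tau/2+2\xi$. This is less than $\gamma$ for small $\xi$, because $\gamma<1/2$.

Mixing the schemes with weights $\rho/\rho_\gamma$ and $1-\rho/\rho_\gamma$ pays the true cost of every edge and leaves constant slack at every vertex. The slack survives multiplication by $\alpha k=1+\varepsilon+o(1)$ when $\varepsilon$ is small. Lemmas 11 and 12 now cover all orders.

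*Theorem 4.* Put $\kappa=k-1$. Let $F(m,m')$ be the exponent, computed at $\beta=\beta_*$, of the innermost $m$ vertices of type $A$ and $m'$ of type $B$ in $P_{k,0}$. Put $\Delta_*=\beta_*-\alpha=\alpha+4\theta/k>\theta$. We claim that $F\ge0$.

The $k$-th vertex on either side adds $\theta>0$, so we may assume $m,m'\le\kappa$. A direct count gives $F(\kappa,\kappa)=0$. If $m+m'\ge\kappa$, removing the outermost vertices one at a time gives
$$F(m,m')=\sum_{j=1}^{\kappa-m}(\Delta_*j-\theta)+\sum_{j=1}^{\kappa-m'}(\Delta_*j-\theta)\ge0 .$$
If $0<m+m'\le\kappa$, then
$$\frac{F(m,m')}{m+m'}\ge1-\frac{\alpha\kappa}2-\frac{\Delta_*\kappa}4\ge1-\frac{3\alpha\kappa}4-\theta=\frac{\alpha\kappa}4>0 .$$

Now let $\beta<\beta_*$. By the claim, every subgraph with a cross edge has strictly positive exponent. So does every nonempty subgraph without one, because $\alpha(k-1)<1$. There are finitely many subgraphs, so Lemma 12 applies to the orders up to $k$. Lemma 11 covers the rest. $\Box$
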